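# Where to Evaluate the Coupling Gradient: A Classification of Linear Rules for the ADMM with Nonseparable Objective

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex problems with linear constraints and a smooth coupling term, Gao and Zhang proposed several alternating direction methods that differ in where each block evaluates its partial gradient. We ask which evaluation points are admissible, and answer the question for all fixed blockwise affine combinations of recent iterates. Let $L$ be the Lipschitz constant of the gradient and $\tau$ the scalar proximal weight, and consider the worst ergodic error after $t$ iterations over problems of all dimensions. If all blocks evaluate along one sequence, up to time shifts, the error is $O(1/t)$ for large $\tau$. If this fails but the matrix of mean lags is additive, then for large $\tau$ the error is $t^{-1+\Theta(L^2/\tau^2)}$ or $t^{-1+\Theta(L/\tau)}$, according as the offsets between blocks are integers or not. In all remaining cases it grows exponentially, for every $\tau$. The classification extends to any number of blocks when the penalty term is treated in Jacobian fashion and is dominated by the proximal term.

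**Keywords** ADMM · Nonseparable objective · Delayed gradients · Iteration complexity · Lower bounds

**Mathematics Subject Classification** 90C25 · 49M27 · 68Q25

## 1 Introduction

Our subject is the convex program

$$\min\ h(x,y):=f(x,y)+h_1(x)+h_2(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$

in which $f$ is smooth and $h_1,h_2$ may be nonsmooth and may encode set constraints. Constrained lasso regression and demand response control are typical instances [1].

Gao and Zhang [1] studied a family of methods for (1.1). Their proximal alternating direction method of multipliers (ADMM) keeps $f$ exact in both subproblems. Their alternating proximal gradient method of multipliers (APGMM) linearizes $f$ in both, and their hybrid ADM-PG linearizes it in the second only. All three have an $O(1/t)$ ergodic bound, but the bound for the ADMM needs a strongly convex $h_2$ and a proximal term tied to its modulus. They also observe that APGMM uses Jacobian gradients, whereas PALM [2] uses Gauss–Seidel ones.

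Written as optimality conditions, these methods differ only in the arguments of $\nabla_xf$ and $\nabla_yf$. Those arguments could equally be delayed, averaged or extrapolated. *Which choices give convergence, and which preserve the $O(1/t)$ bound?*

Earlier work gives sufficient conditions. Cui et al. [3] majorize $f$ at a single point per iteration. Chen et al. [4] prove convergence of the two-block ADMM for quadratic $f$. Delayed gradients have been analyzed under strong convexity [5] and under random block selection [6]. The closest work is that of Xu [7], who lets each block use its own affine combination of the last two iterates. For quadratic $f$ he obtains $O(1/t)$ under a symmetry condition on the mixing matrix. Every $2\times2$ matrix satisfies that symmetry condition, so it does not detect the distinctions found here. We know of no earlier necessary and sufficient condition for general smooth convex $f$.

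**Our contribution** We treat every rule in which each block evaluates its gradient at fixed blockwise affine combinations of finitely many available iterates. The rules fall into four classes, defined in Sect. 2. With scalar proximal weight $\tau$ and $\eta=L/\tau$, the worst ergodic error over problems of all dimensions behaves as follows.

| Class of the rule | Worst-case error | Range |
|---|---|---|
| synchronous | $O(1/t)$ | small $\eta$ |
| integral, not synchronous | $t^{-1+\Theta(\eta^2)}$ | small $\eta$ |
| fractional | $t^{-1+\Theta(\eta)}$ | small $\eta$ |
| unbalanced | exponential growth | every $\eta$ |

The two middle rows are the main result. These methods converge without strong convexity, but the step size enters the *exponent* of the rate, and we prove upper and lower bounds of the same order for the loss. For example, suppose the $x$-step of the ADMM uses a polynomial prediction of the next $y$. A linear prediction already gives convergence for large $\tau$, yet no order of prediction gives a uniform $O(1/t)$ bound.

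Sect. 2 sets up the methods. Sects. 3 and 4 state the two-block results, Sect. 5 treats more blocks, and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Write $u=(u_1,u_2)=(x,y)$ and $\|v\|_G^2=v^{\mathrm T}Gv$.

**Assumption 2.1** The function $f$ is convex, with $L$-Lipschitz gradient on the whole space. The $h_i$ are proper, closed and convex. A KKT point $(u^*,\lambda^*)$ exists.

Let $S$ be the backward shift, $Sv^k=v^{k-1}$, and let $\Delta=1-S$.

**Definition 2.2** A *rule* is a square matrix $P=(P_{ij})$ of real polynomials of degree at most $d$, where $d\ge1$, such that $P_{ij}(1)=1$, $P_{ii}(0)\ge0$, and $P_{ij}(0)=0$ for $j>i$. At iteration $k$, block $i$ uses

$$z^{i,k}:=\big(P_{ij}(S)u_j^k\big)_j,\qquad g_i^k:=\nabla_if(z^{i,k}). \tag{2.1}$$

Given $\gamma>0$ and $G,H\succ0$, a $2\times2$ rule defines the following method.

> **ADM($P$)**
>
> Choose arbitrary $u^{1-d},\dots,u^0$ and $\lambda^0$. For $k=1,2,\dots$, solve in turn
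>
> $0\in g_1^k+\partial h_1(x^k)-A^{\mathrm T}\big(\lambda^{k-1}-\gamma(Ax^k+By^{k-1}-b)\big)+G\Delta x^k$,
>
> $0\in g_2^k+\partial h_2(y^k)-B^{\mathrm T}\big(\lambda^{k-1}-\gamma(Ax^k+By^{k}-b)\big)+H\Delta y^k$,
>
> $\lambda^k=\lambda^{k-1}-\gamma(Ax^k+By^k-b)$.

By the conditions on $P(0)$, each inclusion is the optimality condition of a strongly convex problem in one block. The iterates are therefore uniquely determined.

**Definition 2.3** Call $\ell_{ij}:=P_{ij}'(1)$ the *mean lags*. A rule is *balanced* if $\ell_{ij}=a_i+a_j'$ for some real numbers $a_i,a_j'$. A balanced rule is *integral* if all offsets $a_i-a_l$ are integers, and *fractional* otherwise. We set $\nu=2$ for integral rules and $\nu=1$ for fractional rules. A rule is *synchronous* if any two of its rows differ by a factor $s^m$, $m\in\mathbb Z$.

Synchronous rules are integral. For two blocks, balance means $\ell_{11}+\ell_{22}=\ell_{12}+\ell_{21}$.

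| Method | Row 1 | Row 2 | Class |
|---|---|---|---|
| APGMM [1] | $(s,s)$ | $(s,s)$ | synchronous |
| ADM-PG [1] | $(1,s)$ | $(1,s)$ | synchronous |
| linearized $x$, exact $y$ | $(s,s)$ | $(1,1)$ | synchronous |
| ADMM with predicted $y$, $q\ge2$ | $(1,\,1-(1-s)^q)$ | $(1,1)$ | integral, not synchronous |
| midpoint rule | $(\frac{1+s}2,s)$ | $(1,\frac{1+s}2)$ | fractional |
| ADMM [1] | $(1,s)$ | $(1,1)$ | unbalanced |
| Gauss–Seidel APGMM | $(s,s)$ | $(1,s)$ | unbalanced |

We use the error measure of [1]. With $\bar u_t=\frac1t\sum_{k=1}^tu^k$ and $\rho\ge\|\lambda^*\|$, put

$$\mathrm{err}_t:=h(\bar u_t)-h(u^*)+\rho\|A\bar x_t+B\bar y_t-b\|,$$

$$R^2:=\sum_{l=0}^{d-1}\big(\|x^{-l}-x^*\|_G^2+\|y^{-l}-y^*\|_H^2\big)+\gamma\|B(y^0-y^*)\|^2+\tfrac1\gamma\|\lambda^0-\lambda^*\|^2 .$$

Fix $P$ and $L,\gamma,\tau,\rho>0$, and take $G=\tau I$, $H=\tau I$. The *worst-case error* $W_t$ is the supremum of $\mathrm{err}_t$ over all problems satisfying Assumption 2.1, of any finite dimension, and all initial data, subject to $R\le1$ and $\|\lambda^*\|\le\rho$. Throughout, $\eta:=L/\tau$.

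## 3 Synchronous Rules

Let $\kappa_i$ be the maximum modulus of the polynomial $(1-P_{ii}(s))/(1-s)$ on the unit circle.

**Theorem 3.1** *Let $P$ be synchronous and let Assumption 2.1 hold. Suppose $G\succeq\tau_1I$ and $H\succeq\tau_2I$ with $\tau_i>L\kappa_i^2/2$. Then the iterates converge to a KKT point, and*

$$\mathrm{err}_t\le C\,\big(R^2+\rho R/\sqrt\gamma\big)/t,$$

*where $C$ depends only on $P$, $L/\tau_1$ and $L/\tau_2$.*

Only the diagonal of $P$ restricts the proximal terms. An exact block has $\kappa_i=0$. A linearized block has $\kappa_i=1$, which gives the threshold $L/2$ familiar from primal-dual splitting [8].

## 4 Rules That Are Not Synchronous

### 4.1 Convergence of Balanced Rules

**Theorem 4.1** *Let $P$ be balanced. There are $\eta_0,C>0$, depending only on $P$ and satisfying $C\eta_0^\nu<1$, with the following property. If Assumption 2.1 holds, $G,H\succeq\tau I$ and $\eta\le\eta_0$, then*

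$$\mathrm{err}_t\le C\,\big(R^2+\rho R/\sqrt\gamma\big)\,t^{-1+C\eta^\nu}.$$

*Moreover, the differences of consecutive iterates tend to zero, and every cluster point is a KKT point.*

The proof controls the differences of consecutive iterates first. The distance to the solution is allowed to grow like a small power of $t$.

### 4.2 The Loss in the Exponent Is Necessary

That growth does occur in the worst case.

**Theorem 4.2** *Let $P$ be balanced and not synchronous. There is $c>0$, depending only on $P$, such that for all $L,\gamma,\tau,\rho>0$,*

$$W_t\ge t^{-1+c\min\{\eta,1\}^\nu}\qquad\text{for all sufficiently large }t.$$

*The bound is witnessed by problems with $O(\log t)$ variables and infinitely differentiable $f,h_1,h_2$.*

The examples are cascades of slow primal-dual oscillations. While one oscillation decays, the discrepancy between the two evaluation points is used to excite $K\approx\eta^{-\nu}$ slower ones. Each of these receives a share $1/K$ of its final amplitude. They are orthogonal, so the total force needed is only of relative size $K^{-1/2}$.

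### 4.3 Unbalanced Rules

**Theorem 4.3** *Let $P$ be unbalanced. For all $L,\gamma,\tau,\rho>0$ there is a strongly convex problem satisfying Assumption 2.1, with two variables per block, on which $\mathrm{err}_t$ grows exponentially for $G=H=\tau I$ and suitable initial data.*

The modulus of strong convexity in this example depends on $\tau$, and $f$ is not quadratic. There is thus no conflict with [1, 4, 7]. Together, the four theorems give the following.

**Corollary 4.4** *Fix $L,\gamma,\rho>0$. There is a $\tau$ for which $W_t\to0$ if and only if $P$ is balanced. There is a $\tau$ for which $W_t=O(1/t)$ if and only if $P$ is synchronous.*

The midpoint rule illustrates both statements. It is the average of the two unbalanced rules in the table of Sect. 2, yet its error tends to zero for large $\tau$. It is also the average of the two synchronous hybrids, yet it has no uniform $O(1/t)$ bound.

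## 5 The Multi-Block Model

Now consider

$$\min\ f(u_1,\dots,u_n)+\sum_{i=1}^nh_i(u_i)\quad\text{s.t.}\quad\mathcal Au:=\sum_{i=1}^nA_iu_i=b. \tag{5.1}$$

A Gauss–Seidel treatment of the penalty can diverge even when $f=0$ [9]. We therefore treat the penalty in Jacobian fashion, as in [10], and allow any $n\times n$ rule for $f$.

> **Multi-block ADM($P$)**
>
> For $k=1,2,\dots$, solve for $i=1,\dots,n$
>
> $0\in g_i^k+\partial h_i(u_i^k)-A_i^{\mathrm T}\big(\lambda^{k-1}-\gamma(\mathcal Au^{k-1}+A_i\Delta u_i^k-b)\big)+\tau\Delta u_i^k$,
>
> and set $\lambda^k=\lambda^{k-1}-\gamma(\mathcal Au^k-b)$.

Define $\mathrm{err}_t$ and $W_t$ as before, now over problems with $\gamma\|\mathcal A\|^2\le\tau/2$, and with $R^2=\tau\sum_{l=0}^{d-1}\|u^{-l}-u^*\|^2+\|\lambda^0-\lambda^*\|^2/\gamma$.

**Theorem 5.1** *For problems (5.1) satisfying Assumption 2.1 and $\gamma\|\mathcal A\|^2\le\tau/2$, Theorems 4.1–4.3 and Corollary 4.4 hold for the multi-block method. The conclusions of Theorem 3.1 hold for synchronous $P$ when $\tau>L\max_i\kappa_i^2$.*

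## 6 Concluding Remarks

Convergence is decided by the first derivatives of the rule at $s=1$. The $O(1/t)$ bound requires an exact identity between its rows, which no finite order of agreement can replace.

Our lower bounds concern constant parameters that are fixed before the problem is chosen. In Theorem 4.2 the problem also depends on $t$. We do not know whether a balanced rule with small $\eta$ can be slower than $O(1/t)$, or have nonconvergent iterates, on a single finite-dimensional problem.

## Appendix: Proofs of the Theorems

### Appendix 1: A Common Form

Translate $(u^*,\lambda^*)$ to the origin. Subtract from $f$ its tangent at $u^*$, and from $h_i$ its supporting affine function with slope $A_i^{\mathrm T}\lambda^*-\nabla_if(u^*)$, where $(A_1,A_2)=(A,B)$. Since $P_{ij}(1)=1$, the iteration is unchanged. Now $b=0$, and $f$ and the $h_i$ are nonnegative and vanish at $0$. The new $h$ is the Lagrangian gap of the old problem, so the old error satisfies

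$$\mathrm{err}_t\le\frac1t\sum_{k=1}^th(u^k)+\frac{2\rho}{\gamma t}\|\lambda^t-\lambda^0\|. \tag{7.1}$$

Let $T(u,\lambda)=\big((\partial h_i(u_i)-A_i^{\mathrm T}\lambda)_i,\ \sum_iA_iu_i\big)$. This operator is monotone and has a closed graph. We shall study sequences $w^k=(u^k,\lambda^k)$, with any number of blocks, that satisfy

$$0\in M\Delta w^k+T(w^k)+(g^k,0)\quad(k\ge1), \tag{7.2}$$

where $M\succ0$ and $\|w\|_M^2\ge\sum_i\tau_i\|u_i\|^2$ for all $w$. Entries older than the initial data are set to zero. Put

$$V_k=\|\Delta w^k\|_M^2,\qquad R_0^2=\|w^0\|_M^2+\sum_{k\le0}\sum_i\tau_i\|u_i^k\|^2,\qquad \mathcal E_t=\|w^t\|_M^2+\sum_{k=1}^t\big(h(u^k)+V_k\big).$$

The next lemma uses the known reordering of the ADMM as a proximal point method [11].

**Lemma 7.1** *Let $(x^k,y^k,\lambda^k)$ be generated by ADM($P$) with $G\succeq\tau_1I$ and $H\succeq\tau_2I$. Then $w^k=(x^{k+1},y^k,\lambda^k)$ satisfies (7.2) and (2.1) for a rule with the same class and diagonal as $P$. With $Y_t=R^2+\max_{k\le t}\mathcal E_k$,*

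$$R_0\le CR,\qquad \mathrm{err}_t\le\frac Ct\big(Y_t+\rho\sqrt{Y_t/\gamma}\big),$$

*where $C$ depends only on $P$ and the ratios $L/\tau_i$.*

*Proof* Substitution gives (7.2) with

$$\|w\|_M^2=\|x\|_G^2+\|y\|_H^2+\tfrac1\gamma\|\lambda-\gamma Ax\|^2 .$$

The new rule has rows $(P_{11},P_{12}/s)$ and $(sP_{21},P_{22})$. Multiplying rows and columns by powers of $s$ preserves each class.

The inner product of the first $x$-step with $x^1$ gives

$$h_1(x^1)+\|x^1\|_G^2+\gamma\|Ax^1\|^2\le\langle x^1,Gx^0\rangle+\langle Ax^1,\lambda^0-\gamma By^0\rangle-\langle x^1,g_1^1\rangle .$$

Write $z^{1,1}=(P_{11}(0)x^1,0)+z^\circ$, where $z^\circ$ involves only initial data. Since $P_{11}(0)\ge0$, monotonicity of $\nabla f$ gives $\langle x^1,g_1^1\rangle\ge-L\|x^1\|\|z^\circ\|$. By Young's inequality, the left side above is at most $CR^2$. Hence $R_0\le CR$.

Smoothness and $\|\nabla f\|^2\le2Lf$ imply

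$$f(v)\le2f(z)+L\|v-z\|^2. \tag{7.3}$$

Together with $h_1(x^1)\le CR^2$, this gives $\sum_{k=1}^th(x^k,y^k)\le CY_t$.

Finally, $\lambda^t+\gamma By^t=\lambda^{t-1}-\gamma Ax^t$, and the $y$-step gives $\langle\lambda^t,By^t\rangle\ge\langle y^t,g_2^t+H\Delta y^t\rangle\ge-CY_t$. Therefore

$$\|\lambda^t\|^2/\gamma\le\|w^{t-1}\|_M^2-2\langle\lambda^t,By^t\rangle\le CY_t.$$

Now apply (7.1). ∎

### Appendix 2: Proof of Theorem 3.1

We allow errors in the gradients, for later use.

**Proposition 7.2** *Let (7.2) hold with $g_i^k=\nabla_if(z^{k-m_i})+e_i^k$. Here the $m_i\ge0$ are integers, and $z^k=(Q_j(S)u_j^k)_j$ for polynomials with $Q_j(1)=1$. Suppose $\tau_i>L\kappa_i^2/2$, with $\kappa_i$ computed from $s^{m_i}Q_i$. Then*

$$\mathcal E_t\le C\Big(R_0^2+\sum_{k=1}^t\|u^k\|\|e^k\|\Big),$$

*where $C$ depends only on the $m_i$, $Q_i$ and $L/\tau_i$.*

*Proof* Take the inner product of (7.2) with $w^k$ and sum. With $X=\|w^t\|_M^2+\sum_{k=1}^tV_k$,

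$$\tfrac12X+\sum_{k=1}^t\sum_ih_i(u_i^k)+\sum_{k=1}^t\langle u^k,g^k-e^k\rangle\le\tfrac12R_0^2+\sum_{k=1}^t\|u^k\|\|e^k\|. \tag{7.4}$$

Let $\hat u^k=u^k$ for $1\le k\le t$ and $\hat u^k=0$ otherwise. Put $v^l=(\hat u_i^{\,l+m_i})_i$. The last sum on the left of (7.4) equals $\sum_{l\le t}\langle v^l,\nabla f(z^l)\rangle$.

For $l\le t$, the difference $v_i^l-z_i^l$ equals $(1-S^{m_i}Q_i(S))\hat u_i^{\,l+m_i}$, up to finitely many terms involving the initial data. Parseval's identity bounds the $\ell^2$ norm of this sequence by $\kappa_i$ times that of $\Delta\hat u_i$. The final jump of $\hat u_i$ is $-u_i^t$, so

$$\Big(\sum_{l\le t}\|v_i^l-z_i^l\|^2\Big)^{1/2}\le\kappa_i\Big(\|u_i^t\|^2+\sum_{k=1}^t\|\Delta u_i^k\|^2\Big)^{1/2}+\frac{CR_0}{\sqrt{\tau_i}}. \tag{7.5}$$

By the standard inequalities for smooth convex functions [12, Theorem 2.1.5], $\langle z,\nabla f(z)\rangle$ is at least $\|\nabla f(z)\|^2/L$, and also at least $f(z)+\|\nabla f(z)\|^2/(2L)$. Completing squares and taking a convex combination gives, for $\vartheta\in(0,1)$,

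$$\langle v,\nabla f(z)\rangle\ge\vartheta f(z)-(1+\vartheta)\tfrac L4\|v-z\|^2 .$$

Choose $\vartheta$ so that $(1+\vartheta)^2L\kappa_i^2/2\le(1-\vartheta)\tau_i$ for all $i$. By (7.5),

$$\sum_{l\le t}\langle v^l,\nabla f(z^l)\rangle\ge\vartheta\sum_{l\le t}f(z^l)-\tfrac{1-\vartheta}2X-CR_0^2 .$$

Inserting this in (7.4) bounds $X$, $\sum h_i(u_i^k)$ and $\sum f(z^k)$. Since $1-s$ divides $1-Q_j$, we have $L\sum_{k=1}^t\|u^k-z^k\|^2\le C(X+R_0^2)$. Thus (7.3) also bounds $\sum f(u^k)$. ∎

*Proof of Theorem 3.1* A synchronous rule has the form $s^{m_i}Q_j$, so Proposition 7.2 applies with $e^k=0$. Lemma 7.1 then gives the rate. Also $w^k$ is bounded and $\Delta w^k\to0$. Passing to the limit in (7.2) shows that any cluster point $w^\infty$ is a KKT point.

Apply Proposition 7.2 again, centered at $w^\infty$ and restarted along a subsequence converging to $w^\infty$. The corresponding values of $R_0$ tend to zero. Hence $w^k\to w^\infty$. ∎

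### Appendix 3: Proof of Theorem 4.1

Dividing the objective, $\lambda$, $\gamma$, $G$ and $H$ by $\tau$, we may assume $\tau_i=1$ and $L=\eta\le1$. We work with (7.2). Constants depend only on the rule. We prove that, for small $\eta$,

$$\mathcal E_t+tV_t\le CR_0^2\,t^{C\eta^\nu}. \tag{7.6}$$

The error bound then follows from Lemma 7.1. After decreasing $\eta_0$, (7.6) also gives $V_t\to0$, and so cluster points are KKT points.

**Step 1: gradient discrepancies.** Normalize $\min_ia_i=0$, and write $a_i=m_i+\theta_i$ with $m_i\in\mathbb Z$ and $0\le\theta_i<1$. Let $(Q_j)$ be a row with $a_i=0$, and let $z^k$ be its evaluation point. Put

$$\pi_k=\langle\Delta\nabla f(z^k),\Delta z^k\rangle\ge0,\qquad D_k=\pi_k+\|\Delta^2u^k\|^2 .$$

By balance, $P_{ij}(s)-s^{m_i}(1-\theta_i+\theta_is)Q_j(s)$ is divisible by $(1-s)^2$. So, block by block, $z^{i,k}$ differs from

$$\hat z^{i,k}=(1-\theta_i)z^{k-m_i}+\theta_iz^{k-m_i-1}$$

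by a fixed linear combination of recent second differences of $u$.

For any $\hat z$ on the segment $[z^{l-1},z^l]$, cocoercivity and monotonicity give

$$\|\nabla f(z^l)-\nabla f(\hat z)\|^2\le\eta\langle\nabla f(z^l)-\nabla f(\hat z),z^l-\hat z\rangle\le\eta\pi_l .$$

Define $p^k=g^k-\nabla f(z^k)$ and $e_i^k=g_i^k-\nabla_if(z^{k-m_i})$. For a fixed, sufficiently large $N$ we obtain

$$\|p^k\|^2\le C\eta\sum_{l=0}^{N-1}D_{k-l},\qquad\|e^k\|^2\le C\eta^\nu\sum_{l=0}^{N-1}D_{k-l}. \tag{7.7}$$

The factor $\eta^2$ in the integral case arises because then $\hat z^{i,k}=z^{k-m_i}$, so that $\|e_i^k\|\le\eta\|z^{i,k}-\hat z^{i,k}\|$.

**Step 2: a Lyapunov function for the differences.** We compare consecutive iterations, as in [13]. Monotonicity of $T$ gives, for $k\ge2$,

$$\tfrac12(V_k-V_{k-1})+\tfrac12\|\Delta^2u^k\|^2+\langle\Delta u^k,\Delta g^k\rangle\le0 .$$

The last term splits as

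$$\langle\Delta u^k,\Delta g^k\rangle=\pi_k+\Delta\langle\Delta u^k,p^k\rangle+\langle\Delta u^k-\Delta z^k,\Delta\nabla f(z^k)\rangle-\langle\Delta^2u^k,p^{k-1}\rangle .$$

Here $\Delta u^k-\Delta z^k$ is a combination of second differences, and $\|\Delta\nabla f(z^k)\|^2\le\eta\pi_k$. By (7.7), the last two terms are at most $C\sqrt\eta\,\bar D_k$ in modulus, where $\bar D_k=\frac1{N+1}\sum_{l=0}^ND_{k-l}$.

As is usual for delayed iterations [14], we add a weighted history:

$$U_k=\sum_{l=0}^{N-1}\frac{N-l}{N+1}D_{k-l},\qquad E_k=\tfrac12V_k+\langle\Delta u^k,p^k\rangle+\tfrac12U_k .$$

Then $\Delta U_k=D_k-\bar D_k$, and $|\langle\Delta u^k,p^k\rangle|\le C\sqrt\eta\,(V_k+U_k)$. For small $\eta$ it follows that

$$\tfrac14(V_k+U_k)\le E_k\le V_k+U_k\quad(k\ge1),\qquad E_{k-1}-E_k\ge\tfrac14\bar D_k\quad(k\ge2).$$

Since $D_k\le C\sum_{l=0}^N\|\Delta u^{k-l}\|^2$, both $\bar D_1$ and $\sum_{k=1}^tE_k$ are at most $C(R_0^2+\mathcal E_t)$. Multiplying the decrease inequality by $k$ and summing by parts yields

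$$tV_t+\sum_{k=1}^tk\bar D_k\le C(R_0^2+\mathcal E_t). \tag{7.8}$$

**Step 3: closing the estimate.** Apply Proposition 7.2 with the errors $e^k$. Its constant can be taken independent of $\eta$, by replacing $L$ there with a fixed small upper bound for $\eta$. By (7.7), for any $\varepsilon>0$,

$$\|u^k\|\|e^k\|\le\varepsilon k\bar D_k+\frac{C\eta^\nu}{\varepsilon k}\mathcal E_k .$$

Use (7.8), and fix $\varepsilon$ small enough to absorb the resulting multiple of $\mathcal E_t$. We get

$$\mathcal E_t\le CR_0^2+C'\eta^\nu\sum_{k=1}^t\frac{\mathcal E_k}k .$$

If $C'\eta^\nu\le1/2$, induction bounds the right side by

$$CR_0^2\prod_{k=1}^t(1-C'\eta^\nu/k)^{-1}\le CR_0^2\,t^{2C'\eta^\nu}.$$

With (7.8), this proves (7.6). ∎

### Appendix 4: Tools for the Lower Bounds

Divide the objective by $\tau$, multiply the constraint by $\sqrt{\gamma/\tau}$, and divide $\lambda$ by $\sqrt{\gamma\tau}$. This reduces matters to $\gamma=\tau=1$ and $L=\eta$. An example for $\eta=1$ also serves for $\eta>1$, so let $\eta\le1$.

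In our examples $b=0$ and the origin is a KKT point. Therefore, in the original units,

$$\mathrm{err}_t\ge\rho\|\lambda^t-\lambda^0\|/(\gamma t). \tag{7.9}$$

Replacing each function $\phi$ in the objective by $R^{-2}\phi(R\,\cdot)$ preserves $L$ and divides the trajectory by $R$. It therefore suffices to keep $R$ bounded independently of $t$.

We identify $\mathbb R^2$ with $\mathbb C$. Suppose a complex coordinate $\xi$ has its own constraint $\alpha\xi=0$, with multiplier $\mu$, and contributes $\frac\sigma2|\xi|^2$ to $h_i$. Its update is

$$\Delta\xi^k+\sigma\xi^k-\alpha\mu^k+g^k=0,\qquad\Delta\mu^k=-\alpha\xi^k. \tag{7.10}$$

**Lemma 7.3** *Fix $\beta\in\mathbb R$. Let $\zeta=\exp(\mathrm i\omega-\beta\omega^2)$ and $s=1/\zeta$. For small $\omega>0$ and $|\Gamma|\le\omega/2$, there are $\alpha>0$ and $\sigma\in\mathbb R$ with*

$$1-s+\sigma+\frac{\alpha^2}{1-s}+\Gamma=0. \tag{7.11}$$

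*They satisfy*

$$\alpha^2=\omega^2+\omega\operatorname{Im}\Gamma+O(\omega^3),\qquad\sigma=-\operatorname{Re}\Gamma+(\beta-\tfrac12)(\omega^2+\alpha^2)+O(\omega^3).$$

*Proof* We have $1-s=\mathrm i\omega+(\frac12-\beta)\omega^2+O(\omega^3)$ and $(1-s)^{-1}=-\mathrm i/\omega+\frac12-\beta+O(\omega)$. The imaginary part of (7.11) determines $\alpha^2$, and the real part then determines $\sigma$. ∎

Equation (7.11) says that $\xi^k=\zeta^k$ and $\mu^k=-\alpha\zeta^k/(1-s)$ solve (7.10) when $g^k=\Gamma\zeta^k$.

For Theorem 4.2 we prescribe a trajectory and then fit convex functions to it, as in performance estimation [15]. An elementary version of this idea suffices.

**Lemma 7.4** *There is an absolute constant $c_*>0$ with the following property. Let $F\succ0$, and let finitely many points $z_l$, radii $\varrho_l>0$ and vectors $e_l$ satisfy*

$$\|z_l-z_{l'}\|_F\ge\varrho_l\ \ (l'\ne l),\qquad\|z_l\|_F\ge\varrho_l,\qquad\|e_l\|_{F^{-1}}\le c_*\varrho_l .$$

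*Then some $C^\infty$ function $\phi$ satisfies $0\preceq\nabla^2\phi\preceq2F$, $\nabla\phi(0)=0$ and $\nabla\phi(z_l)=Fz_l+e_l$.*

*Proof* Fix a $C^\infty$ function $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\phi(z)=\tfrac12\|z\|_F^2+\sum_l\langle e_l,z-z_l\rangle\,\varphi\big(2-8\|z-z_l\|_F^2/\varrho_l^2\big).$$

The $l$th summand vanishes outside the open $F$-ball of radius $\varrho_l/2$ about $z_l$. These balls are disjoint and stay away from the origin. After the change of variables $z\mapsto F^{1/2}z$, the Hessian of that summand has norm at most $C\|e_l\|_{F^{-1}}/\varrho_l$, with $C$ depending only on $\varphi$. Take $c_*=1/C$. ∎

### Appendix 5: Proof of Theorem 4.2

Constants $c,C$ depend only on $P$. We shall choose an integer $K$ of order $\eta^{-\nu}$, and then a large integer $J\ge K+1$. Neither depends on $t$.

Number the iterations $k_0+1,\dots,k_0+t$, where $k_0=4^J$. Put

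$$r_k=k^{-1+1/(2K)},\qquad a=\ell_{21}-\ell_{11},\qquad\Pi=P_{11}P_{22}-P_{12}P_{21}.$$

By balance, $(1-s)^2$ divides $\Pi$.

**Step 1: a quadratic problem.** For $J\le j\le J':=\lfloor\log_4(k_0+t)\rfloor$, take complex coordinates $x_j$ in block 1 and $y_j$ in block 2. Their constraints are $\alpha_{1j}x_j=0$ and $\alpha_{2j}y_j=0$.

If $P$ is integral, then $a\in\mathbb Z$. Since $P$ is not synchronous, there are then a column $j_0$ and a complex number $\varsigma$ with $|\varsigma|=1$ such that

$$\varsigma^aP_{2j_0}(1/\varsigma)\ne P_{1j_0}(1/\varsigma). \tag{7.12}$$

In this case add an unconstrained complex coordinate $\chi$ to block $j_0$. If $P$ is fractional, omit $\chi$ everywhere.

Let $\omega_j=2^{-j}$, and let $f^0=\frac12\|u\|_F^2$, where

$$\|u\|_F^2=\sum_j\Big(\omega_j^2|x_j|^2+\frac\eta8|x_j-y_j|^2\Big)+\frac\eta8|\chi|^2 .$$

For large $J$ we have $0\prec2F\preceq\eta I$. Let $h_1^0=\frac12\sum_j\sigma_{1j}|x_j|^2$ and $h_2^0=\frac12\sum_j\sigma_{2j}|y_j|^2$, with $\frac12|\chi|^2$ added to $h_{j_0}^0$.

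Put $\zeta_j=\exp(\mathrm i\omega_j-\beta\omega_j^2)$ and $s_j=1/\zeta_j$. Obtain $\alpha_{ij},\sigma_{ij}$ from Lemma 7.3 with

$$\Gamma_{1j}=\omega_j^2P_{11}(s_j),\qquad\Gamma_{2j}=\frac{\eta\,\Pi(s_j)}{8P_{11}(s_j)} .$$

Once $J$ is large relative to $\beta$, we have $|\Gamma_{ij}|\le C_0\omega_j^2$ with $C_0$ independent of $\beta$. Fix $\beta=C_0+2$. Then

$$\omega_j^2\le\sigma_{ij}\le C\omega_j^2,\qquad\omega_j/2\le\alpha_{ij}\le2\omega_j .$$

**Step 2: the trajectory.** With $\varphi$ as in Lemma 7.4, define the envelope

$$\psi_j(k)=2^{j/K}\varphi\Big(1+\frac{\log_4k-j+1}K\Big).$$

It is zero for $k\le4^{j-1-K}$ and equals $2^{j/K}$ for $k\ge4^{j-1}$. Set

$$\Lambda_j^k=\omega_j^{-1}\psi_j(k)\zeta_j^k,\qquad x_j^k=P_{12}(S)\Delta\Lambda_j^k,\qquad y_j^k=P_{11}(S)\Delta\Lambda_j^k,\qquad\chi^k=\varepsilon r_k\varsigma^k,$$

where $\varepsilon>0$ is chosen in Step 5. Take the multipliers to be $-\alpha_{1j}P_{12}(S)\Lambda_j^k$ and $-\alpha_{2j}P_{11}(S)\Lambda_j^k$. The same formulas define the initial data. The multiplier updates hold exactly.

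**Step 3: the residuals.** For the quadratic problem, the left sides of the $x_j$- and $y_j$-updates (7.10) are $Z_{1j}(S)\Lambda_j^k$ and $Z_{2j}(S)\Lambda_j^k$, where

$$Z_{1j}=\big[(1-s)^2+(\sigma_{1j}+\omega_j^2P_{11})(1-s)+\alpha_{1j}^2\big]P_{12},$$

$$Z_{2j}=\big[(1-s)^2+\sigma_{2j}(1-s)+\alpha_{2j}^2\big]P_{11}+\tfrac\eta8(1-s)\Pi .$$

These polynomials have bounded coefficients and degree at most $N=2d+2$. By (7.11), $Z_{ij}(s_j)=0$. Also $|Z_{ij}'(s_j)|\le C\omega_j$. A Taylor expansion of the envelope gives

$$|Z_{ij}(S)\Lambda_j^k|\le C\Big(|\psi_j'(k)|+\omega_j^{-1}\max_{[k-N,k]}|\psi_j''|\Big)\le\frac{C\,2^{j/K}}{Kk}\Big(1+\frac{2^j}k\Big).$$

The residual vanishes unless $4^{j-1-K}<k<4^{j-1}+N$. For a given $k$, this leaves at most $K+2$ indices $j$. They satisfy $2^j\le2^{K+1}\sqrt k\le k$ and $2^{j/K}\le4k^{1/(2K)}$. Hence

$$\Big(\sum_j|Z_{ij}(S)\Lambda_j^k|^2\Big)^{1/2}\le\frac{Cr_k}{\sqrt K}\qquad(i=1,2). \tag{7.13}$$

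The residual of the $\chi$-update has modulus at most $C\varepsilon r_k$.

**Step 4: separation.** Let $4^l\le k<4^{l+1}$, and write $\omega=\omega_l$, $\zeta=\zeta_l$. For real $v\ge0$,

$$|1-\zeta^v|\ge c\,\omega\min\{v,1\}, \tag{7.14}$$

where $\zeta^v=\exp(v(\mathrm i\omega-\beta\omega^2))$. For $v\le1/\omega$ this follows from the imaginary part. For $v\ge1/\omega$ it follows from $|\zeta^v|\le e^{-\omega}$.

The envelope $\psi_l$ is constant from time $4^{l-1}$ on. So for every $k'\ge k$, the $x_l$-components of $z^{1,k'}$ and $z^{2,k'}$ are

$$X\zeta^{k'}\quad\text{and}\quad X\zeta^{k'-a}\big(1+O(\omega^2)\big),\qquad\text{where }|X|\ge c\,2^{l/K}.$$

Moreover $|\zeta^k|\ge e^{-4\beta}$ and $2^{l/K}\omega^2\ge cr_k$.

When $a\in\mathbb Z$, call $z^{1,k}$ and $z^{2,k+a}$ *partners*. For any other two evaluation points, the exponents of $\zeta$ above differ by at least a positive constant. Apply (7.14) in the mode $l$ determined by the earlier of the two iterations. Since $r_k$ decreases, we get, for $(i,k)\ne(i',k')$,

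$$\|z^{i,k}-z^{i',k'}\|_F\ge c\max\{r_k,r_{k'}\}\qquad\text{unless the points are partners.} \tag{7.15}$$

Because $\sigma_{il}\ge\omega_l^2$, the same argument separates the iterates $u_i^k$ and $u_i^{k'}$, $k\neq k'$, by $c\max\{r_k,r_{k'}\}$ in the norm of $\nabla^2h_i^0$. In the respective norms, all points of index $k$ are also at distance at least $cr_k$ from the origin. These constants do not depend on $\varepsilon$.

**Step 5: removing the residuals.** In the integral case, fix $\varepsilon$ small, depending only on $P$. Lemma 7.4, applied to $h_{j_0}^0$ at the iterates $u_{j_0}^k$, gives a convex $h_{j_0}$ that cancels the $\chi$-residual and changes no other equation. Every other $h_i$ is taken to be $h_i^0$.

By (7.12) and $r_{k+1}/r_k=1+O(1/k)$, the $\chi$-components of partners differ by at least $cr_k$. Partners are thus at $F$-distance at least $c\sqrt\eta\,r_k$. With (7.15), this shows in both the integral and the fractional case that the evaluation points meet the separation hypotheses of Lemma 7.4 with radii

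$$c\,\eta^{(\nu-1)/2}\,r_k .$$

At $z^{1,k}$, prescribe the gradient correction whose $(x_j,y_j)$-components are $(-1,1)\,Z_{1j}(S)\Lambda_j^k$. At $z^{2,k}$, prescribe $(1,-1)\,Z_{2j}(S)\Lambda_j^k$. The $\chi$-components are zero. As linear forms, these corrections depend only on the differences $x_j-y_j$. By (7.13), their $F^{-1}$-norms are therefore at most $Cr_k/\sqrt{\eta K}$.

Lemma 7.4 now applies with $K=\lceil C_1\eta^{-\nu}\rceil$, for a suitable $C_1$ depending only on $P$. It gives a convex $f$ with $\eta$-Lipschitz gradient for which all residuals vanish. By uniqueness of the iterates, ADM($P$) generates the trajectory of Step 2. The origin is still a KKT point.

**Step 6: growth.** The initial data involve only $\chi$ and the modes $j\le J+K$. Thus $R$ and $\|\lambda^0\|$ are bounded independently of $t$. At the last iteration $k=k_0+t$, the multiplier of $x_{J'}$ has modulus

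$$\alpha_{1J'}\,|P_{12}(s_{J'})|\,\omega_{J'}^{-1}\,2^{J'/K}\,|\zeta_{J'}^k|\ \ge\ c\,t^{1/(2K)}.$$

By (7.9), $W_t\ge t^{-1+1/(4K)}$ for all large $t$. Since $K\le C\eta^{-\nu}$, the theorem follows. ∎

### Appendix 6: Proof of Theorem 4.3

We give the construction for $n$ blocks, each consisting of one complex coordinate. Let $\delta^i\in\mathbb R^n$ be the $i$th row $\ell_i$ of $(\ell_{ij})$ with its mean subtracted. Since $P$ is unbalanced, the set $\mathcal D=\{\delta^1,\dots,\delta^n\}$ has at least two elements.

Let $\varepsilon>0$ be small, and put $\omega=\varepsilon^2$ and $\zeta=\exp(\mathrm i\omega+\omega^2/2)$. Implied constants depend on $P$ and $\eta$.

For $\delta\in\mathcal D$, define $r^\delta\in\mathbb R^n$ as follows. Set $r_i^\delta=-3$ whenever $\delta^i=\delta$. At least one index remains. Give the remaining entries the common value for which $\sum_ir_i^\delta=1-\varepsilon\|\delta\|^2/2$. Put $q_\delta=\omega r^\delta-\mathrm i\varepsilon\delta$ and

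$$f(z)=\min_{p\in\mathbb C^n}\Big\{\tfrac12\max_{\delta\in\mathcal D}|q_\delta^*p|^2+\tfrac\eta2\|z-p\|^2\Big\},$$

where $^*$ denotes conjugate transpose. This Moreau envelope is convex, has an $\eta$-Lipschitz gradient, and is minimized at $0$. Since $f(\zeta z)=|\zeta|^2f(z)$, we have $\nabla f(\zeta z)=\zeta\nabla f(z)$.

Consider the sequence $u_i^k=\zeta^k$, for all $i$. Its evaluation points are $\zeta^kz^i$, where $z^i=\mathbf 1-\mathrm i\omega\ell_i+O(\omega^2)$. Because $\delta\perp\mathbf 1$,

$$q_\delta^*z^i=\omega\Big(1+\tfrac\varepsilon2\big(\|\delta^i\|^2-\|\delta-\delta^i\|^2\big)+O(\varepsilon^2)\Big). \tag{7.16}$$

Let $q=q_{\delta^i}$ and $p=z^i-q\,q^*z^i/(\eta+\|q\|^2)$. All $q_\delta$ are $O(\varepsilon)$, so (7.16) also holds with $p$ in place of $z^i$. For small $\varepsilon$, the maximum at $p$ is therefore attained at $\delta=\delta^i$. Since $\eta(z^i-p)=q\,q^*p$, the point $p$ is the minimizer defining $f(z^i)$. Hence

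$$\nabla f(z^i)=\frac{\eta\,q^*z^i}{\eta+\|q\|^2}\,q .$$

By (7.16), the scalar factor is $\omega(X+\mathrm iY)$, with real $X=1+O(\varepsilon)$ and $Y=O(\omega)$. Thus

$$\Gamma_i:=\nabla_if(z^i)=(-3\omega-\mathrm i\varepsilon\delta_i^i)\,\omega(X+\mathrm iY)$$

has real part $-3\omega^2+O(\varepsilon\omega^2)$ and imaginary part $O(\varepsilon\omega)$.

Lemma 7.3 with $\beta=-1/2$ now gives $\alpha_i^2=\omega^2(1+O(\varepsilon))$ and $\sigma_i=\omega^2(1+O(\varepsilon))>0$. Take $h_i=\frac{\sigma_i}2|u_i|^2$ and the constraints $\alpha_iu_i=0$. This problem is strongly convex, and the method generates

$$u_i^k=\zeta^k,\qquad\lambda_i^k=-\frac{\alpha_i\zeta^k}{1-1/\zeta}.$$

Since $|\zeta|>1$, (7.9) gives exponential growth. ∎

### Appendix 7: Proof of Theorem 5.1

The multi-block method already has the form (7.2), with $M=\operatorname{diag}(\mathcal H,I/\gamma)$ and

$$\mathcal H=\tau I+\gamma\operatorname{diag}(A_i^{\mathrm T}A_i)-\gamma\mathcal A^{\mathrm T}\mathcal A,\qquad\tfrac\tau2I\preceq\mathcal H\preceq\tfrac{3\tau}2I .$$

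Appendices 2 and 3 apply with $\tau_i=\tau/2$. Here $R_0\le CR$ and $\|\lambda^t\|^2/\gamma\le\mathcal E_t$, so (7.1) gives the upper bounds.

In the examples of Appendices 5 and 6, $A_i^{\mathrm T}A_j=0$ for $i\ne j$, and $\|\mathcal A\|$ can be made arbitrarily small. The Jacobian and Gauss–Seidel treatments of the penalty then coincide. Appendix 6 already covers $n$ blocks.

To extend Theorem 4.2, it suffices to find a principal $2\times2$ submatrix of $P$ that is not synchronous and has the same $\nu$. The other blocks can then be decoupled and kept at zero. If $P$ is fractional, choose two indices with a noninteger offset. If $P$ is integral and not synchronous, then $s^{-a_i}P_{ij}$ depends on $i$ for some column $j$. Choose $i$ with $s^{-a_i}P_{ij}\ne s^{-a_j}P_{jj}$, and take the submatrix on $\{i,j\}$. ∎
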